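\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Explicit and Algebraic Linear Codes of Optimal Rate for List Decoding of Insertion/Deletion Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed list size $L$ and $\delta\in(0,1)$, we construct linear codes that can be list decoded from a $\delta$ fraction of insertions and deletions in deterministic polynomial time, with rate arbitrarily close to $\frac{T}{T+1}(1-\delta)$, where $T=\lfloor\log_2L\rfloor+1$. No linear code has asymptotically larger rate. The codes are explicit, over fields of characteristic two whose elements occupy polynomially many bits. We also show that, in characteristic two, random Reed--Solomon codes over linear-sized fields and random algebraic geometry codes over constant-sized fields approach the same rate; for these we give no efficient decoder. This follows from a theorem, valid in every characteristic, on arbitrary linear constraints among a bounded number of codewords, including constraints that couple different coordinates.
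\end{abstract}

\section{Introduction}
Insertions and deletions (\emph{insdel} errors) occur when a receiver loses track of the positions of the symbols it reads, as happens in DNA-based storage. Their study goes back to Levenshtein \cite{lev}. Over large alphabets, non-linear codes correct them at essentially optimal rate by attaching a short index to every symbol \cite{hs,hss}. A linear code cannot carry such a fixed index, and much less is known about linear codes.

In the Hamming metric, list decoding of linear codes is well understood. The generalized Singleton bound \cite{st} is attained by generic Reed--Solomon (RS) codes \cite{bgm}. It is approached by random RS codes over linear-sized fields \cite{gz,agl} and by random algebraic geometry (AG) codes over constant-sized fields \cite{bdgz}, and there are now deterministic constructions of RS codes beyond the Johnson bound and up to capacity \cite{cgg,yz2}. Levi, Mosheiff and Shagrithaya \cite{lms} showed that random RS codes behave like random linear codes with respect to linear constraints imposed on a few codewords \emph{separately at each coordinate}; see \cite{yz1} for AG codes. Insdel errors compare different coordinates, and so fall outside this theory.

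\subsection{Unique decoding of insdel errors}
A linear code that corrects one deletion has rate at most $1/2$ \cite{afc}. More generally, the half-Singleton bound \cite{cghl} limits the rate to $\frac12(1-\delta)+o(1)$ for a $\delta$ fraction of errors. Suitable RS codes attain this bound \cite{cst-rs}. Random RS codes approach it over linear-sized fields \cite{cglz}, and over polynomial-sized fields even when the symbols are also permuted \cite{zszg}. Random AG codes approach it over constant-sized fields \cite{vht-ag}. These results come without efficient decoders, and the RS decoder of \cite{bcwy} does not reach the bound. Explicit and efficiently decodable linear codes with weaker tradeoffs are given in \cite{cghl,cst,cjlwz}.

\subsection{List decoding of insdel errors}
Random linear codes are list decodable with lists of size exponential in the inverse gap to a suitable rate threshold \cite{ltx,lgf}. Li, Gabrys and Farnoud \cite{lgf} construct efficiently decodable binary linear codes of rate $1-O(\delta^{1/4})$, with a list size bound that grows slowly with the length. Li \cite{li} shows that some RS codes of dimension $k$, over fields of size $O_k(n^{k(k+1)})$, have lists of size at most $\binom{2k-1}{k+1}$ when $k+1$ symbols survive deletion.

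Our starting point is the generalized half-Singleton bound of Verma, Hollanti and Tajeddine \cite{vht}: with list size $L$, a linear code has rate at most $\frac{L}{L+1}(1-\delta)+o(1)$. They give matching codes for a single error, and ask for codes that achieve their bounds for more errors.

\textbf{Our contributions.} We construct linear codes of asymptotically optimal rate for every fixed list size $L\ge1$ and every $\delta\in(0,1)$. Throughout, we write
$$T=\lfloor\log_2L\rfloor+1,\qquad R^*=\frac{T}{T+1}(1-\delta).$$
\begin{itemize}
\item For fixed $\eps>0$, we give explicit linear codes of rate at least $R^*-\eps$ that are list decodable from $\delta n$ insdel errors with list size $L$. Construction, encoding and decoding take deterministic polynomial time (Corollary~\ref{cor:explicit}). The field has size $2^{n^{O(1)}}$, and the exponents depend on $L$ and $\eps$. The same construction approaches the capacity $1-\delta$ with constant list size against $\delta n$ deletions, $O(n)$ insertions and an arbitrary reordering (Corollary~\ref{cor:capacity}).
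\item In characteristic two, random RS codes over fields of size $O(n)$, and random AG codes over constant-sized fields for infinitely many $n$, have list size at most $L$ at rate $R^*-\eps$ (Corollary~\ref{cor:random}). This is deduced from Theorem~\ref{thm:random}, which applies to arbitrary linear constraints on a few codewords, in any characteristic.
\item These rates are optimal: over every finite field, a linear code has rate at most $R^*+o(1)$ (Theorem~\ref{thm:bound}). Thus the asymptotic bound of \cite{vht} is achieved for $L=1,2$ and cannot be achieved for $L\ge3$.
\end{itemize}

The explicit codes rest on one observation. Multiplying the coordinates of a code by powers $\omega^{\sigma_i}$, where the $\sigma_i$ have distinct differences, turns a subspace design into a dimension expander. The first property governs Hamming errors, and the second governs errors that move symbols. The same multipliers let the decoder use an error locator polynomial without knowing where any received symbol came from.

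\section{Notation and preliminaries}
We write $[n]=\{1,\dots,n\}$, and $\bm1$ for the all-ones word. For distinct field elements $\alpha_1,\dots,\alpha_n$ and $1\le k\le n$, the code $\RS_k(\alpha)$ consists of the words $(f(\alpha_i))_{i\in[n]}$ with $\deg f<k$. The edit distance between words of lengths $n$ and $N$ equals $n+N-2\ell$, where $\ell$ is the length of a longest common subsequence.

\begin{definition}
A code of length $n$ is $(\delta,L)$-list decodable if every word, of any length, is within edit distance $\delta n$ of at most $L$ codewords.
\end{definition}

The next definition abstracts the solution spaces used in \cite{vht}. Its local case is the setting of \cite{lms}. We denote the $i$th column of a matrix $X$ by $X_i$.

\begin{definition}[Patterns]
A \emph{pattern} of width $d$ over a field $F$ is a subspace $K\subseteq F^{d\times n}$. It is \emph{local} if $K=V_1\times\dots\times V_n$ for subspaces $V_i\subseteq F^d$. For an extension $E$ of $F$ and a linear code $\cC\subseteq E^n$, the space of \emph{solutions} is
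$$S(K,\cC)=\{X\in K\otimes_FE\mid \text{every row of $X$ lies in $\cC$}\}.$$
\end{definition}

For an evaluation code, we identify a solution with the corresponding vector of $d$ functions. For a subspace $U\subseteq F^d$, let $U^n$ be the space of matrices with all columns in $U$, and put $K_U=K\cap U^n$. Counting dimensions inside $U^n$ shows that every $[n,k]$ code satisfies
\begin{equation}\label{eq:phi}
\dim S(K,\cC)\ge\Phi_K(k):=\max_U\big(\dim K_U-(n-k)\dim U\big).
\end{equation}
For $I\subseteq[n]$, let $K^I$ be the sum of $K$ and the space of matrices supported on the columns in $I$. Then
\begin{equation}\label{eq:puncture}
\dim (K^I)_U\le\dim K_U+d|I|,
\end{equation}
and for local $K$ the last term can be replaced by $|I|\dim U$.

For $\beta>0$, the function $\varphi(U)=\dim K_U-\beta\dim U$ satisfies $\varphi(U+U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U')$. Its maximizers are therefore closed under sums, and one of them contains all the others.

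\begin{definition}
The \emph{$\beta$-core} of $K$ is the largest maximizer $U$ of $\varphi$. The pattern is \emph{$\beta$-sparse} if $U=0$, that is, if $\dim K_{U'}<\beta\dim U'$ for all $U'\ne0$. A code $\cC\subseteq E^n$ \emph{$\beta$-confines} $K$ if, for each solution, all columns lie in a single coset of $U\otimes E$.
\end{definition}

The coset is needed because RS codes contain the constant words.

\begin{lemma}\label{lem:core}
Let $U$ be the $\beta$-core of $K$.
\begin{enumerate}
\item[(i)] For $U'\subseteq U$ we have $\dim K_U-\dim K_{U'}\ge\beta(\dim U-\dim U')$.
\item[(ii)] The image $\overline K$ of $K$ in $(F^d/U)^n$ is $\beta$-sparse. If all solutions of $\overline K$ in $\cC$ have constant rows, then $\cC$ $\beta$-confines $K$.
\item[(iii)] If $F\subseteq F'$ are finite fields, then the $\beta$-core of $K\otimes F'$ is $U\otimes F'$.
\end{enumerate}
\end{lemma}
\begin{proof}
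Part (i) says that $\varphi(U)\ge\varphi(U')$. For $U'\supsetneq U$ we have $\dim\overline K_{U'/U}=\dim K_{U'}-\dim K_U<\beta\dim(U'/U)$, and solutions of $K$ map to solutions of $\overline K$. This gives (ii). The core of $K\otimes F'$ is unique, hence Galois invariant, hence defined over $F$. Since extending scalars does not change $\varphi$, part (iii) follows.
\end{proof}

\section{The optimal rate}
We first prove the upper bound against which our codes are measured. The block boundaries are chosen greedily, as in \cite{vht}. The resulting list is a combinatorial cube, as in the lower bounds for list recovery in \cite{cz,ls}.

\begin{theorem}\label{thm:bound}
Let $\cC$ be an $[n,k]$ linear code over any finite field that is $(t/n,L)$-list decodable, where $t$ is an integer with $T\le t\le n$. Then
$$k<\frac{T}{T+1}(n-t)+2T.$$
\end{theorem}
\begin{proof}
We claim that any linear code $\cC$ of length $n$ and redundancy $\rho$ with $n\ge(T+1)\rho+2T$ has $2^T$ codewords with a common subsequence of length $n-T$.

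Given $0=n_0<\dots<n_j\le n$, consider the blocks $B_b=(n_{b-1},n_b]$. Let $\Delta_bz$ be the change in $z$ when its entries in $B_b$ are shifted cyclically one step to the right. Let $V(n_1,\dots,n_j)$ be the space of $z\in\cC$ supported on $[n_j]$ such that $z_{n_b}=0$ and $\Delta_bz\in\cC$ for all $b\le j$. Then
$$\dim V(n_1,\dots,n_j)\ge n_j-j-(j+1)\rho.$$
We choose $n_1,\dots,n_T$ in turn so that $V_j=V(n_1,\dots,n_j)$ has dimension $j$, starting from $V_0=0$. Suppose $n_1,\dots,n_{j-1}$ are chosen. The displayed inequality gives $n_{j-1}\le j\rho+2(j-1)<n$. The spaces $W_s=V(n_1,\dots,n_{j-1},s)$ satisfy
$$W_{n_{j-1}+1}=V_{j-1},\qquad W_s=\{z\in W_{s+1}\mid z_s=0\},\qquad\dim W_n\ge j.$$
Hence some $W_s$ has dimension exactly $j$, and we set $n_j=s$.

Every vector in $V_j\setminus V_{j-1}$ is nonzero on $B_j$ and zero on later blocks. By adding such vectors where necessary, for $j=T,\dots,1$, we obtain $z\in V_T$ that is nonzero on every block. Each block of $z$ ends in a zero, so every $\Delta_bz$ is nonzero. The $2^T$ codewords $z+\sum_{b\in J}\Delta_bz$, $J\subseteq[T]$, are therefore distinct. They all give the same word when a suitable zero is deleted from each block. This proves the claim.

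Now puncture the code of the theorem to its first $n'=n-t+T$ coordinates, and let $\kappa$ be the dimension of the kernel. All words of the kernel contain $0^{n'}$ as a subsequence, so $2^\kappa\le L<2^T$. The punctured code cannot satisfy the hypothesis of the claim, so $n'<(T+1)(n'-k+\kappa)+2T$. Together with $\kappa\le T-1$, this gives the bound.
\end{proof}

Next we give a sufficient condition for reaching this rate. Suppose that each of the $M$ rows of an $M\times n$ matrix is given an order-preserving matching between some of its entries and some positions in $[2n]$. The associated \emph{alignment pattern} consists of the matrices over $\F_2$ in which entries matched to the same position are equal. There are at most $2^{3Mn}$ alignment patterns of width $M$.

\begin{lemma}\label{lem:criterion}
Let $q$ be even, let $t\ge0$ be an integer, and let $k$ be a real number with $0<k<\frac{T}{T+1}(n-t)$. Let $\cC\subseteq\F_q^n$ be a linear code whose nonzero words have at most $k$ zeros. If $\cC$ $(n-k)$-confines every alignment pattern of width $M=2^{T-1}+1$, then $\cC$ is $(t/n,2^{T-1})$-list decodable.
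\end{lemma}
\begin{proof}
Suppose that distinct codewords $c_1,\dots,c_M$ are within distance $t$ of a word $y$ of length $N\le2n$. For each $c_j$, fix a common subsequence with $y$ of length $m=\lceil(n+N-t)/2\rceil$. Put $\lambda=N-m\ge0$ and $m_0=2m-N\ge n-t$. Then
\begin{equation}\label{eq:param}
m=m_0+\lambda,\qquad N=m_0+2\lambda,\qquad (T+1)(m_0-k)>m_0.
\end{equation}
Any two of the matchings share at least $m_0>k$ positions of $y$.

Let $K$ be the resulting alignment pattern, let $U\subseteq\F_2^M$ be its $(n-k)$-core, and let $r=\dim U$. Write $v_j$ for the $j$th coordinate functional restricted to $U$. The matrix with rows $c_j$ is a solution of $K$. By confinement, $\sum_{j\in J}c_j$ is a constant word whenever $\sum_{j\in J}v_j=0$.

\emph{The $v_j$ are nonzero and distinct.} If $v_a=0$, then $c_a$ is constant. Any other $c_b$ takes the same value at least $m_0$ times, so $c_a-c_b$ has more than $k$ zeros, which is impossible.

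If $v_a=v_b$ with $a\ne b$, then $c_a+c_b$ is a nonzero constant word. The shared positions of $y$ therefore give at least $m_0$ pairs of coordinates $(i,i')$ with $i\ne i'$, increasing in both entries. Row $a$ of any matrix in $K_U$ equals row $b$, and so has equal entries at $i$ and $i'$. These equations are independent, because $\max(i,i')$ strictly increases. Hence $\dim K_U-\dim K_{\ker v_a}\le n-m_0<n-k$, contrary to Lemma~\ref{lem:core}(i).

\emph{The core has dimension $T$.} Choose $r$ rows whose functionals form a basis of the dual of $U$. A matrix in $K_U$ is determined by the unmatched entries of these rows together with a vector $w\in\F_2^N$ that records the matched values. Thus
\begin{equation}\label{eq:count}
r(n-k)\le\dim K_U\le N+r(n-m).
\end{equation}
By \eqref{eq:param}, this says $r(m_0-k)+(r-2)\lambda\le m_0$. Since $2^r>M\ge2$, we have $r\ge2$, and so $r\le T$. As $M>2^{T-1}$, we get $r=T$. The sets $\{v_j\}$ and $\{v_j+v_1\}$ are then too large to be disjoint. After renumbering, $v_3=v_1+v_2$, and so $c_1+c_2+c_3=\kappa\bm1$ for some $\kappa\in\F_q$.

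\emph{The relation improves \eqref{eq:count}.} Take a basis that contains $v_1$ and $v_2$. Each of the $m$ columns matched in row $3$ gives a linear equation in the $N+r(n-m)$ variables above. If the column is unmatched in row $1$ or row $2$, its equation has a variable that appears in no other equation. Otherwise the equation is
$$w_{p_1}+w_{p_2}+w_{p_3}=0,$$
where each $p_j$ strictly increases with the column. Discard the columns in which the largest of $p_1,p_2,p_3$ occurs exactly twice. In the other equations of this form, the variable with the largest index does not cancel, and these indices are distinct. So all the remaining equations are independent.

In a discarded column, two of $c_1,c_2,c_3$ agree, so $y$ has the symbol $\kappa$ at position $\min_jp_j$. These positions are distinct. The codeword $c_1+\kappa\bm1=c_2+c_3$ is nonzero, so $\kappa$ occurs at most $k$ times in $c_1$ and at most $k+\lambda$ times in $y$. At least $m-k-\lambda=m_0-k$ equations therefore remain. Subtracting this number from the right side of \eqref{eq:count} gives
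$$(T+1)(m_0-k)+(T-2)\lambda\le m_0.$$
Since $T=r\ge2$, this contradicts \eqref{eq:param}.
\end{proof}

\section{Reed--Solomon and algebraic geometry codes}
We begin with RS codes whose evaluation points involve indeterminates. Part (b) of the next lemma says that generic RS codes meet the universal bound \eqref{eq:phi}, up to an additive constant, for every pattern. Its proof differentiates a solution with respect to the evaluation points, as in the Petri map argument of Brill--Noether theory. Part (a) concerns only local patterns and overlaps in its consequences with the Hamming metric results cited in the introduction. We prove the form needed in Section~\ref{sec:explicit}.

\begin{lemma}\label{lem:generic}
Partition $[n]$ into groups $G_1,\dots,G_b$ of size at most $h$. Let $E=F(z_1,\dots,z_b)$ with indeterminates $z_r$, and put $\alpha_i=z_r+a_i$ for $i\in G_r$, where the $a_i\in F$ are distinct within each group. Let $\cC=\RS_k(\alpha)$, and let $K$ be a pattern of width $d$ over $F$.
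\begin{enumerate}
\item[(a)] If $K$ is local and $(n-k-dh)$-sparse, then $S(K,\cC)=0$.
\item[(b)] If $b=n$ and $\alpha_i=z_i$, then $\dim S(K,\cC)\le\Phi_K(k)+d^2+d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $S(K)=S(K,\cC)$, and let
$$D(K)=\Big\{Y\in K^\perp\otimes E\ \Big|\ \sum_i\alpha_i^eY_i=0\text{ for }0\le e<k\Big\}.$$
This is the orthogonal complement of $K\otimes E+\cC^d$, so
\begin{equation}\label{eq:euler}
\dim S(K)=\dim K-d(n-k)+\dim D(K).
\end{equation}
To $Y\in D(K)$ we attach $\psi_Y=\sum_iY_i/(x-\alpha_i)\in E(x)^d$, which vanishes at infinity to order at least $k+1$.

For a union $I$ of groups, let $\mathcal M(I)$ be the $E(x)$-span of the $\psi_Y$ with $Y\in D(K^I)$. Enlarging $I$ can only shrink this space. Starting from the empty set, add a group whenever doing so shrinks it strictly. We reach a union $I$ of at most $d$ groups such that $\mathcal M:=\mathcal M(I)=\mathcal M(I\cup G_r)$ for every $r$.

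We claim that $\mathcal M$ is defined over $F$. Matrices in $D(K^{I\cup G_r})$ vanish on $G_r$, so $\mathcal M$ is spanned by vectors that do not involve $z_r$. The reduced echelon basis of $\mathcal M$ therefore involves no $z_r$, and its entries lie in $F(x)$. On the other hand, $D(K^I)$ does not change if every $\alpha_i$ is replaced by $\alpha_i-z_1$, so it has a basis over $F(z_2-z_1,\dots,z_b-z_1)$. Hence the same entries lie in $F(x-z_1,\dots,x-z_b)$. Since $x$ is transcendental over this field, the entries lie in $F$.

Thus $\mathcal M=U^\perp\otimes E(x)$ for a subspace $U\subseteq F^d$. Taking residues, every column of every $Y\in D(K^I)$ is orthogonal to $U$. So $K'=K^I+U^n$ satisfies $D(K')=D(K^I)$, and \eqref{eq:euler} gives
\begin{equation}\label{eq:reduce}
\dim S(K)\le\dim S(K^I)=\dim S(K')-n\dim U+\dim(K^I)_U.
\end{equation}
We will also use the following fact.
\begin{quote}
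$(*)$ If $f\in E[x]^d$ has degree less than $k$, and $\langle Y_i,f(\alpha_i)\rangle=0$ for all $i$ and all $Y\in D(K')$, then $f\in U\otimes E[x]$.
\end{quote}
Indeed, each $\langle\psi_Y,f\rangle$ then has no pole and vanishes at infinity. So it is zero, and $f$ is orthogonal to $\mathcal M$.

(a) Here $K'$ is local, so every solution $f$ of $K'$ satisfies the hypothesis of $(*)$. Hence $\dim S(K')=k\dim U$. By \eqref{eq:reduce} and $|I|\le dh$,
$$\dim S(K)\le\dim K_U-(n-k-dh)\dim U\le0.$$

(b) Let $f$ be a solution of $K'$, and apply $\partial/\partial z_i$ to the matrix $(f(z_j))_j$. The result lies in $K'\otimes E$, because $K'$ is defined over $F$. It is the sum of a matrix with rows in $\cC$ and the matrix whose only nonzero column is $f'(z_i)$, in position $i$. Pairing with $Y\in D(K')$ gives $\langle Y_i,f'(z_i)\rangle=0$. By $(*)$, we have $f'\in U\otimes E[x]$.

Fix a complement $U'$ of $U$ in $F^d$. Since $U^n\subseteq K'$, the space $S(K')$ is the direct sum of a space of dimension $k\dim U$ and the space of solutions in $U'\otimes E[x]$. We show that the latter solutions are constant. Otherwise, take a nonconstant one, $f$, of least degree. Then $f'=0$, so $F$ has characteristic $p>0$ and $f=\tilde f(x^p)$. Now $\tilde f$ is a nonconstant solution in $U'\otimes E[x]$ for the evaluation points $z_i^p$. The equations for such solutions of degree at most $\deg\tilde f$ are linear over $F(z_1^p,\dots,z_n^p)$, so one exists over that field. The $F$-isomorphism $z_i^p\mapsto z_i$ turns it into a nonconstant solution of smaller degree than $f$, a contradiction.

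Hence $\dim S(K')\le k\dim U+d$. Now apply \eqref{eq:reduce} and \eqref{eq:puncture} with $|I|\le d$.
\end{proof}

We now pass to small fields. Let $\mathcal X$ be a smooth, projective, geometrically irreducible curve over $\F_q$ with a rational point $P_\infty$ and $Q>n$ other rational points. For $1\le k\le n$, let $\mathcal L=\mathcal L((k-1)P_\infty)$. A nonzero function in $\mathcal L$ has fewer than $k$ zeros, and $\dim\mathcal L\ge k-g$, where $g$ is the genus. The \emph{random AG code} evaluates $\mathcal L$ at a uniformly random sequence $P_1,\dots,P_n$ of distinct rational points other than $P_\infty$. For the projective line this is a random $[n,k]$ RS code, with $Q=q$.

As in \cite{gz,agl,cglz,vht-ag}, we expose the points one at a time and show that failure requires many unlikely events.

\begin{theorem}\label{thm:random}
Let $K$ be any pattern of width $d$ over $\F_q$, let $s\ge d$ be an integer, and suppose $\beta=n-k-4d^3s>0$. The random AG code $\beta$-confines $K$, except with probability at most
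$$2^{n+1}\Big(\frac{dk}{Q-n}\Big)^s.$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:core}(ii), we may assume that $K$ is $\beta$-sparse and show that all solutions are constant. Passing to a smaller width only improves the bounds. Put $\pi=dk/(Q-n)$.

\emph{Step 1: for any pattern $K'$ of width $d$, except with probability $2^n\pi^s$,}
\begin{equation}\label{eq:conc}
\dim S(K',\cC)<\Phi_{K'}(k)+d^2+d+ds.
\end{equation}
For arbitrary points $P_1,\dots,P_n\ne P_\infty$ over $\overline{\F}_q$, let $\nu(P_1,\dots,P_n)$ be the nullity of the linear system
$$\sum_i\langle Y_i,f(P_i)\rangle=0\quad(Y\in K'^\perp)$$
in the unknown $f\in\mathcal L^d\otimes\overline{\F}_q$. Let $\nu_i$ be the minimum of $\nu$ when $P_1,\dots,P_i$ are our random points and the other points are free. Then $\nu_n=\dim S(K',\cC)$.

We first bound $\nu_0$. Choose a local parameter $u$ at a rational point other than $P_\infty$. There is a basis of $\mathcal L$ with expansions $f_e=u^e+\cdots$, where the exponents $e$ are distinct and less than $k$. Substitute $u=wz_i$ at the $i$th point, divide the columns of the system belonging to $f_e$ by $w^e$, and set $w=0$. This gives the system for a subcode of the generic RS code. By Lemma~\ref{lem:generic}(b), its nullity is at most $\Phi_{K'}(k)+d^2+d$. A minor witnessing this is a nonzero regular function of $(P_1,\dots,P_n)$, so $\nu_0\le\Phi_{K'}(k)+d^2+d$.

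For each $i$, choose a basis of $K'^\perp$ in which at most $d$ matrices have a nonzero $i$th column. Then only $d$ equations depend on $P_i$, and so $\nu_i\le\nu_{i-1}+d$. Fix a completion attaining $\nu_{i-1}$ and a nonzero minor of the largest size there, and let $P_i$ vary. The minor becomes a nonzero function whose only pole is at $P_\infty$, of order less than $dk$. Thus, given the earlier points, $\nu_i>\nu_{i-1}$ has probability at most $\pi$. If \eqref{eq:conc} fails, there are at least $s$ such increases, and this has probability at most $\binom ns\pi^s$.

\emph{Step 2: choosing equations to reserve.} Put $R=(d+1)(d+s)\le4ds$. We choose coordinates $i_1,\dots,i_{dR}$ and matrices $Y^{(1)},\dots,Y^{(dR)}\in K^\perp$, in $R$ rounds of $d$ indices each, with two properties:
\begin{itemize}
\item $Y^{(j)}$ vanishes on the columns $I_j=\{i_1,\dots,i_{j-1}\}$;
\item in each round, the vectors $w_j=Y^{(j)}_{i_j}$ form a basis of $\F_q^d$.
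\end{itemize}
At index $j$, take $v\ne0$ orthogonal to the vectors already chosen in the current round. It suffices to find $Y\in(K^{I_j})^\perp$ with a column not orthogonal to $v$. If there were none, then $\langle v\rangle^n\subseteq K^{I_j}$. By \eqref{eq:puncture} this gives $\dim K_{\langle v\rangle}\ge n-d^2R>\beta$, contrary to sparsity.

\emph{Step 3: eliminating the solutions.} Let $I=\{i_1,\dots,i_{dR}\}$. Sparsity and \eqref{eq:puncture} give $\Phi_{K^I}(k)=0$. The space $H\subseteq\mathcal L^d$ of solutions of $K^I$ contains all solutions of $K$, and depends only on the points outside $I$. Expose these points. By Step 1, $\dim H<R-s$ except with probability $2^n\pi^s$.

Now expose $P_{i_{dR}},\dots,P_{i_1}$ in this order. After exposing $P_{i_j}$, impose on $H$ the equation given by $Y^{(j)}$, which involves only exposed points. Suppose that $H$ contains a nonconstant $f$ at the start of a round. For some $j$ in this round, the function $\langle w_j,f\rangle$ is nonconstant. The $j$th equation requires it to take a previously determined value at $P_{i_j}$, and this has probability at most $\pi$. So $\dim H$ drops during the round, except with conditional probability $\pi$.

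If a nonconstant solution survives all $R$ rounds, this exception occurred at least $s$ times. That has probability at most $\binom Rs\pi^s\le2^n\pi^s$.
\end{proof}

\begin{corollary}[Optimal RS and AG codes]\label{cor:random}
Fix $L\ge1$, $\delta\in(0,1)$ and $0<\eps<R^*$. There is $A=2^{O(L^4/\eps)}$ such that the following holds for all large $n$. If $q$ is even, $k\le(R^*-\eps)n$ and $Q\ge n+Ak$, then the random AG code is $(\delta,L)$-list decodable with probability at least $1-2^{-n}$. In particular, this holds for
\begin{enumerate}
\item[(a)] random $[n,k]$ RS codes over fields of even size $q\ge n+Ak$;
\item[(b)] random AG codes of rate at least $R^*-3\eps$ over a fixed field of even size $2^{O(L^4/\eps)}$, for infinitely many $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $M=2^{T-1}+1\le L+1$ and $s=\lfloor\eps n/(8M^3)\rfloor$. Then $k'=k+4M^3s<R^*n$. By Theorem~\ref{thm:random} and Lemma~\ref{lem:core}(iii), the code $(n-k')$-confines all alignment patterns of width $M$, except with probability $2^{3Mn}2^{n+1}(M/A)^s$. For a suitable $A=2^{O(M^4/\eps)}$ this is at most $2^{-n}$. Apply Lemma~\ref{lem:criterion} with $k'$ and $t=\lfloor\delta n\rfloor$.

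For (b), we use that for every square $q$ there are curves with $g\to\infty$ and $Q/g\to\sqrt q-1$ \cite{gs}. Take the least even square $q$ with $\sqrt q-1>2(A+1)/\eps$, and put $n=\lceil g/\eps\rceil$ and $k=\lfloor(R^*-\eps)n\rfloor$. For large $g$ we have $Q\ge(A+1)n$ and $k-g\ge(R^*-3\eps)n$.
\end{proof}

\section{Optimal construction}\label{sec:explicit}
We use two properties of a code, corresponding to subspace designs \cite{gx,gk} and to dimension expanders. A different passage from the first to the second, through linearized polynomials, appears in \cite{grx}.

\begin{definition}
Let $\cC\subseteq E^n$ be a linear code and let $F$ be a subfield of $E$. For an $F$-subspace $W\subseteq\cC$, let $W_i\subseteq E$ be its projection to coordinate $i$. We call $\cC$ a \emph{$(d,\beta)$-design}, respectively a \emph{$(d,\beta)$-expander}, over $F$ if every $W$ with $\dim_FW\le d$ satisfies
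$$\sum_i\dim_FW_i\ge\beta\dim_FW,\qquad\text{respectively}\qquad\dim_F\sum_iW_i\ge\beta\dim_FW.$$
\end{definition}

\begin{lemma}\label{lem:dictionary}
Consider the $\beta$-sparse patterns over $F$ of width at most $d$.
\begin{enumerate}
\item[(a)] If no local one has a nonzero solution in $\cC$, then $\cC$ is a $(d,\beta)$-design over $F$.
\item[(b)] If $\cC$ is a $(d,\beta)$-expander over $F$, then none of them has a nonzero solution in $\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $W$ violate the design inequality and have least dimension $w$. Let the rows of $X$ be a basis of $W$, so that $W$ is identified with $F^w$. Let $V_i\subseteq F^w$ be the orthogonal complement of the space of $F$-linear relations among the entries of $X_i$. Then $X$ is a solution of $V_1\times\dots\times V_n$. For $U\ne0$, the proper subspace $W'=U^\perp$ of $W$ satisfies $\dim(V_i\cap U)=\dim W_i-\dim W'_i$. By minimality, the sum over $i$ is less than $\beta w-\beta\dim W'=\beta\dim U$. So this local pattern is $\beta$-sparse, a contradiction.

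(b) Let $X\ne0$ be a solution of such a pattern $K$. Let $W$ be the $F$-span of its rows, and let $U$ be the orthogonal complement of the space of $F$-linear relations among them. Then $\dim U=\dim W$ and $X\in K_U\otimes E$. The entries of $X$ therefore span an $F$-space of dimension at most $\dim K_U<\beta\dim W$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:design}
In the setting of Lemma~\ref{lem:generic}, let $F$ be finite, $n\ge2$ and $B=dn^2$. Let $\theta$ have degree at least $B^b$ over $F$, and put $\alpha_i=\theta^{B^{r-1}}+a_i$ for $i\in G_r$. If $k+dh<n$, then the code $\RS_k(\alpha)$ over $F(\theta)$ is a $(d,n-k-dh)$-design over every subfield of $F$.
\end{lemma}
\begin{proof}
The $\alpha_i$ are distinct by the degree condition. A local $(n-k-dh)$-sparse pattern of width at most $d$ over a subfield stays sparse over $F$, by Lemma~\ref{lem:core}(iii). By Lemma~\ref{lem:generic}(a), its linear system has full column rank over $F(z_1,\dots,z_b)$. A nonzero maximal minor has degree less than $dk^2\le B$ in each $z_r$. Substituting $z_r=\theta^{B^{r-1}}$ gives a nonzero polynomial in $\theta$ of degree less than $B^b$, so the minor stays nonzero. Apply Lemma~\ref{lem:dictionary}(a).
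\end{proof}

Put $\sigma_i=i+2ni^2\le3n^3$. For $i\ne i'$, the difference $\sigma_i-\sigma_{i'}$ determines $i-i'$, by its sign and its residue modulo $2n$, and then determines $i+i'$. So all these differences are distinct and nonzero. The next lemma is the main step: part (a) bounds the list size, and part (b) drives the decoder.

\begin{lemma}\label{lem:twist}
Let $E_0$ be a finite field of characteristic two, and let $E=E_0(\omega)$, where $\omega$ has degree greater than $3dn^4$ over $E_0$.
\begin{enumerate}
\item[(a)] If $\cC_0\subseteq E_0^n$ is a $(d,\beta)$-design over $\F_2$, then $\{(\omega^{\sigma_i}c_i)_i\mid c\in\cC_0\otimes E\}$ is a $(d,\beta-d)$-expander over $\F_2$.
\item[(b)] Let $\alpha_1,\dots,\alpha_n\in E_0$ be distinct and $1\le e\le n$. If $g_1,\dots,g_d\in E[x]$ have degree at most $n-e$ and are linearly independent over $E_0(x)$, then the elements $\omega^{\sigma_i}g_j(\alpha_i)$ span an $E_0$-space of dimension at least $d(e-d)$.
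\end{enumerate}
\end{lemma}
\begin{proof}
We first replace $\omega$ by an indeterminate $u$. Let $\cC_0\subseteq E_0^n$ be any linear code, and let $c_1,\dots,c_w\in\cC_0\otimes E$ with $w\le d$. We claim that there are lifts $\tilde c_j\in\cC_0\otimes E_0[u]$, equal to $c_j$ at $u=\omega$, such that every $E_0$-linear relation among the elements $\omega^{\sigma_i}c_{j,i}$ also holds among the polynomials $u^{\sigma_i}\tilde c_{j,i}$.

In a basis of $\cC_0$, these relations form a linear system over $E_0[u]$ with at most $dn$ unknowns and coefficients of degree at most $3n^3$. No nonzero minor vanishes at $\omega$, so the rank is unchanged there. The kernel over the principal ideal domain $E_0[u]$ is a direct summand, so it maps onto the kernel at $u=\omega$. This proves the claim. It therefore suffices to bound from below the dimension of the span of the lifted entries.

Given a set $\Gamma$ of at most $d$ integers, call $(\nu,i)\in\Gamma\times[n]$ \emph{isolated} if no other pair has the same sum $\nu+\sigma_i$. Since the $\sigma_i$ have distinct differences, for each $\nu$ fewer than $d$ pairs $(\nu,i)$ fail to be isolated.

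(a) Lift an $\F_2$-independent set of $w\le d$ words, and let $\widetilde W$ be the $\F_2$-span of the lifts. Let $W^{(\nu)}\subseteq\cC_0$ consist of the coefficients of $u^\nu$ in those elements of $\widetilde W$ that are divisible by $u^\nu$. Then $\sum_\nu\dim W^{(\nu)}=w$. Define $Z^{(\mu)}\subseteq E_0$ in the same way from the $\F_2$-span $Z$ of all the $u^{\sigma_i}\tilde c_{j,i}$. We have $Z^{(\nu+\sigma_i)}\supseteq W^{(\nu)}_i$. With $\Gamma=\{\nu\mid W^{(\nu)}\ne0\}$, the design property gives
$$\dim Z=\sum_\mu\dim Z^{(\mu)}\ge\sum_{(\nu,i)\text{ isolated}}\dim W^{(\nu)}_i\ge\sum_\nu(\beta-d)\dim W^{(\nu)}=(\beta-d)w.$$

(b) Apply the claim to $\RS_{n-e+1}(\alpha)$. We obtain $\tilde g_j\in E_0[x,u]$ of degree at most $n-e$ in $x$. They are independent over $E_0[x]$, because the $g_j$ are. Regard them as the rows of a matrix over $E_0[x]$ whose columns are indexed by the powers of $u$. Invertible row operations over $E_0[x]$ produce rows
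$$h_a=u^{\nu_a}p_a(x)+(\text{higher powers of }u),\qquad\nu_1<\dots<\nu_d,\quad p_a\ne0.$$
Up to a nonzero constant, $p_1\cdots p_d$ is a minor of the original matrix, so it has degree at most $d(n-e)$. Hence $p_a(\alpha_i)\ne0$ for at least $de$ pairs $(\nu_a,i)$, and at least $de-d^2$ of these are isolated in $\{\nu_1,\dots,\nu_d\}\times[n]$. The corresponding polynomials $u^{\sigma_i}h_a(\alpha_i,u)$ have distinct orders at $u=0$, so they are independent. They all lie in the $E_0$-span of the $u^{\sigma_i}\tilde g_j(\alpha_i,u)$.
\end{proof}

For the fields, recall that $x^{2\cdot3^j}+x^{3^j}+1$ is irreducible over $\F_2$ for every $j\ge0$ \cite{vl}. Its roots are the primitive $3^{j+1}$th roots of unity, and they generate an explicit tower of fields with steps of degree three.

\begin{construction}\label{con}
Fix an integer $d\ge2$ and a rational $\eta\in(0,1)$. Let $n$ be large and $1\le k<(1-\eta)n$. Put
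$$d'=\lceil2d/\eta\rceil,\qquad h=\lfloor\eta n/(4d')\rfloor,\qquad b=\lceil n/h\rceil,\qquad B=d'n^2,$$
and split $[n]$ into $b$ intervals $G_r$ of length at most $h$. In the tower above, choose the smallest fields
$$F\subseteq E_0=F(\theta)\subseteq E=E_0(\omega)$$
with $|F|\ge n$, $[E_0:F]\ge B^b$ and $[E:E_0]\ge B^b$, where $\theta$ and $\omega$ are the defining roots of unity. Take distinct $a_1,\dots,a_n\in F$, and for $i\in G_r$ set
$$\alpha_i=\theta^{B^{r-1}}+a_i,\qquad\alpha_i'=\omega^{B^{r-1}}+a_i.$$
With both RS codes taken over $E$, let $\cC'=\RS_{n-\lfloor\eta n\rfloor}(\alpha')$ and
$$\cC=\{(\omega^{\sigma_i}c_i)_i\mid c\in\RS_k(\alpha)\cap\cC'\}.$$
\end{construction}

Thus $\cC$ is an $E$-linear subcode of a generalized RS code, and $\dim\cC\ge k-\eta n$. Since $b$ is bounded in terms of $d$ and $\eta$, we have $[E:\F_2]=n^{O(1)}$, and a generator matrix can be computed in polynomial time.

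The decoder below starts from the error locator of Welch and Berlekamp \cite{wb}. It then uses a subspace design to reach a space of constant dimension, as in \cite{gx}, and guesses an information set, as in \cite{krsw}.

\begin{theorem}\label{thm:explicit}
Let $\cC$ be as in Construction~\ref{con}, and put $k'=k+\eta n$. Then $\cC$ is a $(d,n-k')$-expander over $\F_2$. Moreover, let $y\in E^N$, and let $m\le n$ be an integer with $N<d(m-k')$. The codewords that have at least $m$ entries in the set $\{y_1,\dots,y_N\}$ span an $\F_2$-space of dimension at most $N/(m-k')$, and they can be listed in deterministic time $n^{O_{d,\eta}(1)}$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:design} twice, with $d'$ in place of $d$. It shows that $\RS_k(\alpha)$ over $E_0$ is a $(d',n-k-\eta n/4)$-design over $\F_2$, and that $\cC'$ is a $(d',\eta n/2)$-design over $E_0$. We have $B^b>3dn^4$ and, for large $n$, $d\le\eta n/2$. So the expansion follows from Lemma~\ref{lem:twist}(a).

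Call the codewords in the statement \emph{candidates}. If $r\le d$ candidates are $\F_2$-independent, their entries span a space of dimension at most $N+r(n-m)$. Expansion gives $r(n-k')\le N+r(n-m)$, that is, $r\le N/(m-k')<d$. This proves the dimension bound.

Put $e=m-k$, so that $N<d(e-d)$, and let $Z$ be the $E_0$-span of $y_1,\dots,y_N$. The decoder has three steps.

\emph{Step 1.} Compute the $E_0$-space
$$\mathcal G=\{g\in E[x]\mid\deg g\le n-e,\ \ \omega^{\sigma_i}g(\alpha_i)\in Z\text{ for all }i\}.$$
By Lemma~\ref{lem:twist}(b), its $E_0(x)$-span $\mathcal M$ has dimension less than $d$.

Let $(\omega^{\sigma_i}f(\alpha_i))_i$ be a candidate, with $\deg f<k$. Let $\Lambda\in E_0[x]$ be the product of $x-\alpha_i$ over the at most $n-m$ coordinates whose entries do not occur in $y$. Then $\Lambda f\in\mathcal G$, and so $f\in\mathcal M$.

\emph{Step 2.} Compute the $E_0$-space
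$$\mathcal V=\{f\in\mathcal M\cap E[x]\mid\deg f<k,\ \ (f(\alpha_i))_i\in\cC'\}.$$
It contains the polynomial of every candidate. Any $d$ elements of $\mathcal V$ satisfy a linear relation whose coefficients lie in $E_0[x]$ and have no common factor. Their values at each $\alpha_i\in E_0$ are therefore dependent over $E_0$. If $\mathcal V$ had a subspace of dimension $d'$, the design property of $\cC'$ would give $d'\eta n/2\le n(d-1)$, which is false. Hence $\dim\mathcal V<d'$.

\emph{Step 3.} Let $\ell<d'$ be the dimension of the $E$-span of $\mathcal V$. For each choice of $\ell$ pairs $(i,p)\in[n]\times[N]$, solve the equations $\omega^{\sigma_i}f(\alpha_i)=y_p$ in this span. If the solution is unique and gives a candidate, output it.

A candidate has at least $m\ge k$ coordinates whose entries occur in $y$. Evaluation at these coordinates is injective on the span, so it is already injective at some $\ell$ of them. Thus every candidate is found.

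Step 1 is a linear system over $E_0$ of polynomial size. For Step 2, write elements of $E[x]$ as vectors over $E_0[x]$, and select a basis of $\mathcal M$ from a basis of $\mathcal G$. Membership in $\mathcal M$ is then expressed by the vanishing of polynomially many minors of order at most $d$, each $E_0$-linear in $f$. Step 3 tries at most $(nN)^{d'}$ choices, and $N<dn$. The total time is polynomial.
\end{proof}

\begin{corollary}[Explicit optimal codes]\label{cor:explicit}
Fix $L\ge1$ and rationals $\delta\in(0,1)$ and $0<\eps<R^*$. For all large $n$ there is a $(\delta,L)$-list decodable linear code of length $n$ and rate at least $R^*-\eps$, over a field of characteristic two and size $2^{n^{O(1)}}$. It can be constructed, encoded and list decoded in deterministic time $n^{O(1)}$. The exponents depend only on $L$ and $\eps$.
\end{corollary}
\begin{proof}
Use Construction~\ref{con} with $d=2^{T-1}+1\ge T+1$, $\eta=\eps/3$ and $k=\lfloor(R^*-\eps/2)n\rfloor$. For large $n$ the rate is at least $R^*-\eps$, and $k'=k+\eta n<R^*n$. By Theorem~\ref{thm:explicit} and Lemmas~\ref{lem:dictionary}(b) and \ref{lem:core}(ii), the code $(n-k')$-confines every pattern of width $d$ over $\F_2$. Its nonzero words have fewer than $k$ zeros. Lemma~\ref{lem:criterion}, with $k'$ and $t=\lfloor\delta n\rfloor$, gives list size at most $2^{T-1}\le L$.

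Given a word $y$ of length $N$ with $|N-n|\le t$, define $m$, $m_0$ and $\lambda$ as in the proof of that lemma. Then
$$N=m_0+2\lambda<(T+1)(m_0-k')+2\lambda\le d(m-k').$$
So Theorem~\ref{thm:explicit} lists all codewords with at least $m$ entries occurring in $y$. We keep those within edit distance $t$ of $y$.
\end{proof}

Theorem~\ref{thm:explicit} makes no use of the order of the received symbols. This gives a second consequence.

\begin{corollary}[Capacity with reordering]\label{cor:capacity}
Fix rationals $\delta\in(0,1)$, $\gamma\ge0$ and $0<\eps<1-\delta$. For all large $n$ there are explicit linear codes of rate at least $1-\delta-\eps$, over fields of size $2^{n^{O(1)}}$, that can be list decoded in deterministic polynomial time from at most $\delta n$ deletions, at most $\gamma n$ insertions and an arbitrary reordering. The list size is at most $2^{2(1+\gamma)/\eps}$.
\end{corollary}
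\begin{proof}
Take $\eta=\eps/5$, $k=\lceil(1-\delta-\eps+\eta)n\rceil$, $m=\lceil(1-\delta)n\rceil$ and $d>2(1+\gamma)/\eps$. For large $n$ we have $m-k'\ge\eps n/2$, while $N\le(1+\gamma)n$. Apply Theorem~\ref{thm:explicit}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:bound} uses only deletions. It shows that a family of linear codes of rate $1-\delta-\eps$ needs list size at least $2^{(1-\delta)/\eps-2}$. So the exponential dependence on $1/\eps$ in Corollary~\ref{cor:capacity} is necessary.
\end{remark}

\section{Conclusion}
For every fixed list size, we gave explicit linear insdel codes that approach the optimal rate and are decodable in polynomial time. We also showed that random RS and AG codes approach this rate over small fields. Two limitations remain. The explicit codes have symbols of polynomially many bits, and we do not know how to decode the small-field codes efficiently. In addition, Lemma~\ref{lem:criterion} uses characteristic two, so we have not shown that $R^*$ is achievable in odd characteristic. Since Theorem~\ref{thm:random} holds in every characteristic, that question now reduces to a question about alignment patterns.

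\begin{thebibliography}{99}
\bibitem{lev} V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, 1966.
\bibitem{hs} B. Haeupler and A. Shahrasbi, ``Synchronization strings: Codes for insertions and deletions approaching the Singleton bound,'' in \emph{STOC}, 2017.
\bibitem{hss} B. Haeupler, A. Shahrasbi, and M. Sudan, ``Synchronization strings: List decoding for insertions and deletions,'' in \emph{ICALP}, 2018.
\bibitem{st} C. Shangguan and I. Tamo, ``Generalized Singleton bound and list-decoding Reed--Solomon codes beyond the Johnson radius,'' \emph{SIAM J. Comput.}, 2023.
\bibitem{bgm} J. Brakensiek, S. Gopi, and V. Makam, ``Generic Reed--Solomon codes achieve list-decoding capacity,'' in \emph{STOC}, 2023.
\bibitem{gz} Z. Guo and Z. Zhang, ``Randomly punctured Reed--Solomon codes achieve the list decoding capacity over polynomial-size alphabets,'' in \emph{FOCS}, 2023.
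\bibitem{agl} O. Alrabiah, V. Guruswami, and R. Li, ``Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields,'' in \emph{STOC}, 2024.
\bibitem{bdgz} J. Brakensiek, M. Dhar, S. Gopi, and Z. Zhang, ``AG codes achieve list decoding capacity over constant-sized fields,'' in \emph{STOC}, 2024.
\bibitem{cgg} A. Chatterjee, S. Ghosh, Z. Guo, R. Gurjar, R. Raj, and Z. Zhang, ``Deterministic constructions of Reed--Solomon codes beyond the Johnson bound,'' arXiv:2610.31922, 2026.
\bibitem{yz2} C. Yuan and R. Zhu, ``Explicit Reed--Solomon codes over prime fields of linear size for list decoding up to capacity,'' arXiv:2612.20746, 2026.
\bibitem{lms} M. Levi, J. Mosheiff, and N. Shagrithaya, ``Random Reed--Solomon codes and random linear codes are locally equivalent,'' in \emph{FOCS}, 2025.
\bibitem{yz1} C. Yuan and R. Zhu, ``Thresholds for local coordinate-wise linear properties of random one-point AG codes,'' arXiv:2610.12019, 2026.
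\bibitem{afc} K. A. S. Abdel-Ghaffar, H. C. Ferreira, and L. Cheng, ``On linear and cyclic codes for correcting deletions,'' in \emph{ISIT}, 2007.
\bibitem{cghl} K. Cheng, V. Guruswami, B. Haeupler, and X. Li, ``Efficient linear and affine codes for correcting insertions/deletions,'' \emph{SIAM J. Discrete Math.}, 2023.
\bibitem{cst-rs} R. Con, A. Shpilka, and I. Tamo, ``Reed Solomon codes against adversarial insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, 2023; corrections, 2025.
\bibitem{cglz} R. Con, Z. Guo, R. Li, and Z. Zhang, ``Random Reed--Solomon codes achieve the half-Singleton bound for insertions and deletions over linear-sized alphabets,'' in \emph{ICALP}, 2025.
\bibitem{zszg} Y. Zhang, Y. Sun, X. Zhang, and G. Ge, ``Random Reed--Solomon codes correcting permutations, insertions, and deletions over polynomial-size alphabets,'' arXiv:2606.22344, 2026.
\bibitem{vht-ag} N. Verma, C. Hollanti, and R. Tajeddine, ``Algebraic geometry codes approach the half-Singleton bound with constant field size,'' arXiv:2609.05017, 2026.
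\bibitem{bcwy} A. Banerjee, R. Con, A. Wachter-Zeh, and E. Yaakobi, ``Decoding insertions/deletions via list recovery,'' in \emph{ISIT}, 2025.
\bibitem{cst} R. Con, A. Shpilka, and I. Tamo, ``Explicit and efficient constructions of linear codes against adversarial insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{cjlwz} K. Cheng, Z. Jin, X. Li, Z. Wei, and Y. Zheng, ``Linear insertion deletion codes in the high-noise and high-rate regimes,'' in \emph{ICALP}, 2023.
\bibitem{ltx} S. Liu, I. Tjuawinata, and C. Xing, ``On list decoding of insertion and deletion errors,'' arXiv:1906.09705, 2019.
\bibitem{lgf} Y. Li, R. Gabrys, and F. Farnoud, ``Linear list decodable edit-correcting codes with rate approaching 1,'' in \emph{ISIT}, 2026; arXiv:2506.12193.
\bibitem{li} Y. Li, ``List decoding Reed--Solomon codes from $k+1$ surviving symbols,'' arXiv:2612.44944.
\bibitem{vht} N. Verma, C. Hollanti, and R. Tajeddine, ``A generalized half-Singleton bound for list decoding of insertion/deletion errors,'' arXiv:2610.23270, 2026.
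\bibitem{cz} Y. Chen and Z. Zhang, ``Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds,'' in \emph{STOC}, 2025.
\bibitem{ls} R. Li and N. Shagrithaya, ``Near-optimal list-recovery of linear code families,'' in \emph{RANDOM}, 2025.
\bibitem{gs} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, 1996.
\bibitem{gx} V. Guruswami and C. Xing, ``List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound,'' in \emph{STOC}, 2013.
\bibitem{gk} V. Guruswami and S. Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, 2016.
\bibitem{grx} V. Guruswami, N. Resch, and C. Xing, ``Lossless dimension expanders via linearized polynomials and subspace designs,'' \emph{Combinatorica}, 2021.
\bibitem{vl} J. H. van Lint, \emph{Introduction to Coding Theory}, 3rd ed. Springer, 1999.
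\bibitem{wb} L. R. Welch and E. R. Berlekamp, ``Error correction for algebraic block codes,'' US Patent 4,633,470, 1986.
\bibitem{krsw} S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, ``Improved decoding of folded Reed--Solomon and multiplicity codes,'' in \emph{FOCS}, 2018.
\end{thebibliography}

\end{document}
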